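# Exponential Memory–Query Lower Bounds for Nonconvex Personalized Optimization at Inverse-Polynomial Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent variance reduced methods solve finite-sum bilevel problems while storing a constant number of vectors, and personalized federated learning has been proposed as their next application. There, $m$ clients share a model in $\mathbb R^d$ and each also owns a block in $\mathbb R^p$. We prove that the table of personal blocks cannot be removed efficiently when the losses are smooth but nonconvex in these blocks.

Let $m\ge4$, let $d\ge p$ with $p$ above an absolute constant, and let the target squared gradient norm be $\epsilon\le c\,m^{-13}$. Every randomized algorithm with a local oracle and at most $c\,mp\log(1/\epsilon)$ bits of memory needs $\epsilon^{-\Omega(p)}$ queries, even if it only has to output the shared model. The hard instances are strongly convex in the shared model and satisfy a Polyak–Łojasiewicz inequality with constant $\epsilon$.

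In the same regime, exhaustive search uses $\epsilon^{-\mathcal O(p)}$ queries and $\mathcal O((d+p)\log(1/\epsilon))$ bits, while gradient descent uses $\mathcal O(m/\epsilon)$ queries and $\mathcal O((d+mp)\log(1/\epsilon))$ bits. Hence the exponent is tight up to a constant factor, and so is the memory threshold when $d\le mp$. The lower bound transfers to bilevel problems with a strongly convex inner level and a hyperparameter block for each sample.

## 1 Introduction

The SABA method of Dagréou et al. (2022) solves finite-sum bilevel problems by storing vectors for every sample. SBO-LSVRG (Anonymous) attains the same rate with a constant number of vectors. Its authors propose, as future work, to carry this approach over to the personalized objective of Hanzely et al. (2023):

$$\min_{\omega\in\mathbb R^d,\ \beta_1,\dots,\beta_m\in\mathbb R^p}\ F(\omega,\beta):=\frac1m\sum_{j=1}^m F_j(\omega,\beta_j).\tag{Pers}$$

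Here $\omega$ is a shared model and $\beta_j$ belongs to client $j$.

This objective brings in a second table, namely $\beta_1,\dots,\beta_m$. It is not clear that this table is needed. The shared model has only $d$ coordinates, and each query involves only one block. A client can also rebuild its block whenever it is contacted, as in the stateless method of Singhal et al. (2021). On the other hand, the nonconvex analysis of Pillutla et al. (2022) keeps every block in memory. We therefore ask:

> Can (Pers) be solved with polynomially many queries while storing about $d+p$ numbers?

The answer is yes if the losses are convex in the personal blocks. We show that in general it is no. At inverse-polynomial accuracy, an algorithm that stores less than a small constant fraction of the table needs as many queries as exhaustive search, up to a constant factor in the exponent.

**Table 1:** Cost of finding an $\epsilon$-stationary point of (Pers) under Assumption 1, with $\ell=\log(m/\epsilon)$.

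| Method | Memory (bits) | Queries |
|---|---|---|
| Stored table | $\mathcal O((d+mp)\ell)$ | $\mathcal O(m/\epsilon)$ |
| Replay of the shared iterates | $\mathcal O((d/\epsilon+p)\ell)$ | $\mathcal O(m/\epsilon^2)$ |
| Exhaustive search | $\mathcal O((d+p)\ell)$ | $(m/\epsilon)^{\mathcal O(p)}$ |
| Cold start, if $F_j$ is convex in $\beta_j$ | $\mathcal O((d+p)\ell)$ | $\mathrm{poly}(m/\epsilon)$ |
| **Lower bound (Theorem 2)**$^{(a)}$ | at most $c\,mp\log(1/\epsilon)$ | $\epsilon^{-\Omega(p)}$ |

$^{(a)}$ For $m\ge4$, $d\ge p\ge p_0$ and $\epsilon\le c\,m^{-13}$. In this range $\ell=\Theta(\log(1/\epsilon))$.

**Contributions.** In the range of note (a), we prove the following.

- a) With at most $c\,mp\log(1/\epsilon)$ bits, $\epsilon^{-\Omega(p)}$ queries are necessary. The algorithm may be randomized, may encode its memory arbitrarily, and may query derivatives of any order.
- b) This holds for objectives that are strongly convex in $\omega$ and satisfy a Polyak–Łojasiewicz (PL) inequality with constant $\epsilon$. On them, gradient descent with the full table converges linearly to the global minimizer.
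- c) Elementary algorithms match the exponent, and the memory threshold when $d\le mp$, up to constant factors.
- d) The lower bound applies to bilevel problems with a strongly convex inner level and nonlinear per-sample hyperparameters.

## 2 Preliminary

Logarithms are in base 2.

### 2.1 Assumptions

**Assumption 1 (Smoothness and scale).** *Each $F_j$ is nonnegative and has a 1-Lipschitz gradient, and $F(0,0)\le1$.*

We use the norm $\|(\omega,\beta)\|^2=\|\omega\|^2+\frac1m\sum_j\|\beta_j\|^2$. The gradient of $F$ in this norm, and its squared length, are

$$D=\big(\nabla_\omega F,\ (\nabla_\beta F_j)_{j\le m}\big),\qquad \mathcal S_F=\|\nabla_\omega F\|^2+\frac1m\sum_{j=1}^m\|\nabla_\beta F_j\|^2 .$$

A point is *$\epsilon$-stationary* if $\mathcal S_F\le\epsilon$. Our memory model follows Woodworth & Srebro (2019) and Marsden et al. (2022).

**Definition 1 (Algorithms).** *An algorithm with $M$ bits and $Q$ queries has a state in $\{0,1\}^M$, whose initial value does not depend on the instance. At each time $k\le Q$ it computes a query $(j,\omega,\beta_j)$ from its state, receives an answer, and computes a new state. At time $Q+1$ it computes an output $(\hat\omega,\hat\beta)\in\mathbb R^d\times\mathbb R^p$ from its state. These maps are arbitrary measurable functions, which may also depend on the time and on a free random string.*

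*The oracle is local: its answer depends only on $F_j$ in an arbitrarily small neighborhood of the query point. The algorithm succeeds if some $\epsilon$-stationary point has shared model $\hat\omega$ or has first block $\hat\beta$.*

Values, gradients and Hessians are all local answers. The success criterion is deliberately weak, so that the size of the output plays no role in the lower bound. The $M$ bits count everything retained between queries, whether by the server or by the clients.

### 2.2 Useful Lemmas

**Lemma 1 (Inexact descent).** *Under Assumption 1, for every point $w=(\omega,\beta)$ and every error $e$,*

$$F(w-D(w)+e)\le F(w)-\tfrac12\mathcal S_F(w)+\tfrac12\|e\|^2 .$$

This follows by averaging the smoothness inequalities of the $F_j$. It gives $\mathcal S_F\le2(F-\inf F)$, so a lower bound for $\epsilon$-stationarity also applies to minimization within $\epsilon/2$.

**Lemma 2 (Volume bounds).** *For $\delta\le R$, a ball of radius $R$ in $\mathbb R^q$ has a $\delta$-net of size at most $(3R/\delta)^q$. If $b$ is uniform in the unit ball, then $\mathbb P(\|z-b\|\le\rho)\le\rho^q$ for every fixed $z$.*

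Both statements are standard volume comparisons.

## 3 Memory and Query Complexity of (Pers)

### 3.1 Upper Bounds

The four methods in Table 1 are versions of one elementary scheme. They differ only in how they obtain the personal blocks.

**Algorithm 1** Gradient descent for (Pers)

```
Set ω⁰ = 0 and βⱼ⁰ = 0.
for t = 0, 1, ... do
    for j = 1, ..., m do
        Obtain βⱼᵗ (by table, replay, search or cold start).
        Query Fⱼ at (ωᵗ, βⱼᵗ).
        Update the running averages of ∇_ω Fⱼ and ‖∇_β Fⱼ‖².
    end for
    If the resulting estimate of S_F is at most 3ε/4, return ωᵗ.
    Set ωᵗ⁺¹ to a rounding of ωᵗ − ∇_ω F(ωᵗ, βᵗ).
end for
```

**Theorem 1 (Upper bounds).** *Let Assumption 1 hold and let $\epsilon\le1/2$. There are deterministic algorithms, using values and gradients, with the costs in the first four rows of Table 1. The fourth requires each $F_j$ to be convex in $\beta_j$. Each returns the shared model of an $\epsilon$-stationary point and can then produce its blocks one at a time.*

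### 3.2 The Hard Instance

Each client must climb through levels $0,1,\dots,m$. Level $t\ge1$ of client $j$ is protected by a random *password* $b_{j,t}$. A client at level $t$ or higher discloses its *share* $a_{j,t}$. The $m$ shares of level $t$ determine a *key* $e_t$, and a client at level $t$ discloses its next password only while the shared model contains this key.

With the full table, all clients climb together. Without it, computing a key means making clients climb again from the bottom, which requires the earlier keys. We will show that at some moment about $m$ vectors must be in memory.

Let $q=\lfloor(p-1)/2\rfloor$. Draw all $b_{j,t}$ $(1\le t\le m)$ and $a_{j,t}$ $(0\le t\le m)$ independently and uniformly from the unit ball of $\mathbb R^q$. For a small absolute constant $\gamma>0$, set

$$\rho=\epsilon^{1/130},\qquad \mu=\frac1{100m^2},\qquad \zeta=\frac{\gamma^4\mu\rho^2}{m^2},\qquad e_t=\frac\gamma m\sum_{j=1}^m a_{j,t}.$$

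Write the shared model as $\omega=(u,y)\in\mathbb R\times\mathbb R^q$ and a block as $(h,z^0,z^1)\in\mathbb R\times\mathbb R^q\times\mathbb R^q$. Unused coordinates receive a separate quadratic term, of curvature $\mu$ in $\omega$ and curvature $1$ in the block. They affect none of the arguments and are omitted.

Fix a $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $\psi'>0$ on $(0,1)$. Let $\Psi(s)=\int_0^s\psi$ and $g(s)=\int_0^s\Psi$. Define the windows

$$\lambda_t(h)=\psi(h-4t+3)\,\psi(4t+3-h),\qquad \sigma_t(h)=\psi(h-4t)\,\psi(4t+4-h),$$

where the second factor of each is dropped when $t=m$.

For client $j$ and $t\ge1$, put $r_t=\|z^{t\bmod2}-b_{j,t}\|$ and

$$\phi_t=\psi(4r_t/\rho-1),\qquad H_t=1-\psi(2r_t/\rho-1),\qquad P_t=e^{-r_t^2}.$$

Thus $\phi_t$ signals a wrong password, $H_t$ signals a nearly correct one, and the gradient of $P_t$ points toward the password. Set $\phi_0=P_0=0$ and $H_0=1$. For $0\le t\le m$, let

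$$B_t=\psi\Big(\sum_{s=t}^mH_s\Big),\qquad K_t=1-\psi\Big(\frac{2m\|y-e_t\|}{\gamma\rho}-1\Big).$$

With $A(h)=h-\Psi(h-4m-3)$ and $\chi=\prod_{t=1}^m(1-\lambda_t(h)\phi_t)$, define

$$\begin{aligned}
U&=A(h)(1-\chi)-h/2+g(-h)+g(h-4m-1),\\
V&=\tfrac1{16}\Psi(u-h)+\tfrac\mu2(u-4m-5)^2,\\
Y&=\tfrac\mu2\|y\|^2-\gamma\mu\,\big(1-\psi(\|y\|-1)\big)\sum_{t=0}^m\sigma_t(u)\,B_t\,\langle y,a_{j,t}\rangle,\\
W&=\sum_{t=0}^{m-1}\sigma_t(h)\big(H_tK_tP_{t+1}+H_{t+1}P_t\big)+\sigma_m(h)H_m(P_m+P_{m-1}).
\end{aligned}$$

These terms have the following roles.

- $U$ moves the clock $h$ forward when the passwords are correct, and backward when the password of the current level is wrong.
- $V$ makes $u$ follow the slowest client.
- $Y$ assembles that client's key in $y$.
- $W$ then shows that client its next password.

The loss of client $j$ is $F_j=f_j/L_0$, where $L_0$ is a large constant multiple of $m/\rho^2$ and

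$$f_j=2m+2+U+V+Y-\zeta W+g(\|z^0\|-1)+g(\|z^1\|-1).\tag{1}$$

### 3.3 Lower Bound

**Theorem 2 (Exponential lower bound).** *There are absolute constants $c>0$ and $p_0$ with the following property. Let $m\ge4$, $d\ge p\ge p_0$ and $0<\epsilon\le c\,m^{-13}$. For every algorithm with*

$$M\le c\,mp\log(1/\epsilon)\qquad\text{and}\qquad Q\le\epsilon^{-cp},$$

*there is an instance satisfying Assumption 1 on which it succeeds with probability at most $\epsilon^{cp}$. Moreover, on this instance:*

1. *Each $F_j$ is $C^\infty$, and its derivatives of orders two to four are bounded by $\mathrm{poly}(1/\epsilon)$. It is strongly convex in $\omega$, with modulus $1/\mathrm{poly}(1/\epsilon)$ and condition number $\mathcal O(m^2)$ in $\omega$.*
2. *$F$ has a unique minimizer and satisfies $\mathcal S_F\ge\epsilon\,(F-\min F)$ everywhere.*

In this range, Theorems 1 and 2 give query complexity $\epsilon^{-\Theta(p)}$ for every memory budget between $C(d+p)\log(1/\epsilon)$ and $c\,mp\log(1/\epsilon)$ bits, where $C$ is an absolute constant. With $C(d+mp)\log(1/\epsilon)$ bits the complexity falls to $\mathcal O(m/\epsilon)$.

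Two of the restrictions cannot be dropped. Nonconvexity in the personal blocks is needed because of the cold-start method. Some polynomial relation between $\epsilon$ and $m$ is needed because replay stores less than the table once $m\gg d/(p\epsilon)$.

**Corollary 1 (Model-size memory).** *No algorithm solves every instance satisfying Assumption 1 with probability at least $1/2$, using both $(d+p)(mdp/\epsilon)^{o(1)}$ bits and $\mathrm{poly}(m,d,p,1/\epsilon)$ queries.*

*Proof.* Take $d=p=m$ and $\epsilon=c\,m^{-13}$. The algorithm has $m^{1+o(1)}$ bits, so for large $m$ it needs $m^{\Omega(m)}$ queries. ∎

We next consider bilevel problems in which sample $j$ has its own hyperparameter block $x_j\in\mathbb R^p$:

$$\min_x\ \Phi(x)=\frac1m\sum_jF_j(\omega^\star(x),x_j),\qquad \omega^\star(x)=\arg\min_{\omega\in\mathbb R^d}\frac1m\sum_jG_j(\omega,x_j).\tag{2}$$

The outer variable now has $mp$ coordinates. A method that stores a constant number of iterates therefore still uses memory proportional to the sample size.

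**Corollary 2 (Bilevel optimization).** *Let the parameters and the algorithm be as in Theorem 2. There is an instance of (2) on which the algorithm outputs the first block of a point with $\|\nabla\Phi\|^2\le\epsilon/m$ with probability at most $\epsilon^{cp}$. The instance is smooth, its inner problem is strongly convex, and $\Phi$ satisfies a PL inequality, all with constants polynomial in $\epsilon$ or $1/\epsilon$.*

*Proof.* Take $G_j=F_j$ from Theorem 2. Then $\Phi(x)=\min_\omega F(\omega,x)$ and $\|\nabla\Phi(x)\|^2=\mathcal S_F(\omega^\star(x),x)/m$. ∎

The instance depends nonlinearly on high-dimensional blocks. Corollary 2 thus does not cover data hyper-cleaning with one scalar weight per sample.

## 4 Related Works

For bilevel problems with one shared inner problem, SABA (Dagréou et al., 2022) stores a table, while SBO-LSVRG (Anonymous) and SRBA (Dagréou et al., 2024) do not. Variance reduced methods for many inner problems keep an estimate for each one (Jiang et al., 2022; Hu et al., 2023). Those inner problems are explicit averages or strongly convex, so recomputing their solutions costs only a polynomial factor.

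Memory–query tradeoffs for convex optimization were posed by Woodworth & Srebro (2019). Lower bounds were proved by Marsden et al. (2022), Blanchard et al. (2023), Chen & Peng (2023) and Menart et al. (2026). Blanchard (2024) and Yu & Blanchard (2026) obtain exponential tradeoffs for feasibility problems. In all these problems, gradient descent succeeds with nearly linear memory and $\mathrm{poly}(1/\epsilon)$ queries, so a bound exponential in the dimension requires exponentially small $\epsilon$. Theorem 2 is exponential in the dimension at inverse-polynomial $\epsilon$. In form it is closer to the parity learning bound of Raz (2016).

Our proof uses three earlier ideas. The union bound over memory states goes back to Borodin & Cook (1982). Counting secrets that are used before they are recomputed comes from pebbling reductions in cryptography (Dwork et al., 2005; Dziembowski et al., 2011). Hidden paths and chains are standard in lower bounds for stationary points (Vavasis, 1993; Carmon et al., 2020). What we add is a smooth PL objective of the form (Pers) that enforces a memory-hard computation, and a counting argument that remains valid when keys are accumulated one share at a time.

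## 5 Future Work

The constants in Theorem 2 are small and have not been optimized. For $d=\Theta(p)$ and arbitrarily many clients, we have not determined how many vectors an efficient algorithm must store. Our bounds place this number between $\epsilon^{-1/13}$ and $\epsilon^{-1}$, up to constant and logarithmic factors. It would also be useful to know which nonconvex personal models used in practice admit efficient stateless training.

## 6 Conclusion

The gradient table of a variance reduced method can be replaced by a few snapshots. For losses that are nonconvex in the personal blocks, and in the parameter range of Theorem 2, the table of personal models has no such replacement. An algorithm with a local oracle must use a constant fraction of its memory or make exponentially many queries, even under a PL inequality.

## A Basic Facts

**Ramps.** The functions $\Psi$ and $g$ are convex and nonnegative, with $s-1\le\Psi(s)\le s_+$ and $g(s)\le s_+^2/2$. There is $c_\psi>0$ such that $\psi'\ge c_\psi$ wherever $\psi\in[1/4,3/4]$.

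**Radial functions.** The function $z\mapsto\psi(\|z-b\|/r-1)$ is smooth. Its derivative of order $i$ has operator norm $\mathcal O(r^{-i})$, independently of the dimension. The function $g(\|z\|-1)$ is convex and has a 1-Lipschitz gradient.

**Windows.** For $t<m$:

- $\lambda_t$ equals 1 on $[4t-2,4t+2]$ and vanishes outside $(4t-3,4t+3)$;
- $\sigma_t$ equals 1 on $[4t+1,4t+3]$ and vanishes outside $(4t,4t+4)$.

For $t=m$ the right endpoints are $+\infty$. At any point, at most two $\lambda_t$ and at most one $\sigma_t$ are nonzero.

## B Missing Proofs

### B.1 Proof of Theorem 1

While $F\le1$, nonnegativity and smoothness give $F_j\le m$ and $\|\nabla F_j\|\le\sqrt{2m}$. Over $\mathcal O(1/\epsilon)$ iterations, all vectors below therefore have norm $\mathrm{poly}(m/\epsilon)$. By Lemma 2, they can be stored to precision $\mathrm{poly}(\epsilon/m)$ with $\mathcal O(\ell)$ bits per dimension. Choose the precision so that $\mathcal S_F$ is estimated within $\epsilon/4$ and each step has error $\|e\|^2\le\epsilon/8$.

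*Table.* Store every block, and let $\beta_j^{t+1}$ be a rounding of $\beta_j^t-\nabla_\beta F_j(\omega^t,\beta_j^t)$. If the algorithm stops, then $\mathcal S_F\le\epsilon$. Otherwise $\mathcal S_F>\epsilon/2$, and Lemma 1 gives a decrease of at least $3\epsilon/16$. Hence there are $\mathcal O(1/\epsilon)$ iterations.

*Replay.* Store $\omega^0,\dots,\omega^t$ instead of the blocks. The same $\beta_j^t$ can be recomputed from zero with $t$ queries.

*Search and cold start.* Let $R_t=t(\sqrt{2m}+1)$. Compute a block $\beta_j^t$ with $\|\beta_j^t\|\le R_t+1$ and

$$F_j(\omega^t,\beta_j^t)\le\min_{\|b\|\le R_t}F_j(\omega^t,b)+\epsilon/16 .$$

A gradient step from $\beta_j^t$ stays in the ball of radius $R_{t+1}$. So $F$ still decreases by at least $\epsilon/8$ in each iteration that does not stop.

On these balls $F_j$ is $\mathrm{poly}(m/\epsilon)$-Lipschitz. Scanning a net finds $\beta_j^t$ with $(m/\epsilon)^{\mathcal O(p)}$ queries. If $F_j$ is convex in $\beta_j$, projected subgradient descent finds it with $\mathrm{poly}(m/\epsilon)$ queries. Both procedures store a constant number of vectors.

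All four procedures are deterministic, so the final blocks can be regenerated. ∎

### B.2 Proof of Theorem 2

Let $f=\frac1m\sum_jf_j$ and put

$$\theta=e^{-16}\zeta\rho/4=\Theta(\rho^3m^{-4}).$$

Steps 1–3 hold for every choice of passwords and shares in the unit ball.

**STEP 1: Regularity.** In the next three sentences, $C$ depends only on $\psi$. The first and second derivatives in $(u,y)$ of the second term of $Y$ are at most $C\gamma\mu$. The gradient of $\zeta W$ in $y$ is at most $C\gamma^3\mu\rho/m$. Its Hessian in $y$ is at most $C\gamma^2\mu$.

Fix $\gamma$ so small that both Hessian bounds are at most $\mu/4$, that $\zeta\le1/4$, and that

$$\begin{gathered}
|\partial_hV|+\zeta|\partial_hW|\le\tfrac18,\qquad |\partial_uY|\le\mu,\qquad \zeta\|\nabla_yW\|\le\frac{\gamma\mu\rho}{16m},\\
\theta\le\min\Big\{\tfrac18,\ c_\psi,\ \frac{\gamma\mu\rho}{16m}\Big\}.
\end{gathered}\tag{3}$$

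Then $\frac\mu2I\preceq\nabla^2_{\omega\omega}f_j\preceq\mathcal O(1)I$.

The factor $1-\chi$ vanishes for $h\le1$, and $1\le A(h)\le4m+4$ for $h\ge1$. Hence $U$ has Hessian $\mathcal O(m/\rho^2)$. The derivative of $B_t$ of order $i$ is $\mathcal O((m/\rho)^i)$, so $Y$ has Hessian $\mathcal O(\rho^{-2})$. All other terms of (1) have Hessian $\mathcal O(1)$. In the same way, derivatives of orders three and four are $\mathrm{poly}(m/\rho)$.

Finally, $U\ge-2m-3/2$ and $\zeta W\le1/2$. The function $Y$ is $\mu/2$-strongly convex in $y$, vanishes at $y=0$, and has $y$-gradient at most $\gamma\mu$ there, so $Y\ge-\gamma^2\mu$. Decreasing $\gamma$ if necessary gives $Y-\zeta W\ge-1/2$. Thus $f_j\ge0$, and direct evaluation gives $f_j(0)\le3m$. So $F_j=f_j/L_0$ satisfies Assumption 1 and property 1.

**STEP 2: Locate the stationary points.** Let

$$E_j=\{\,h\ge4m+5/4,\ \ r_m\le\rho/4,\ \ r_{m-1}\le\rho/4\,\}.$$

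**Lemma 3.** *If $\mathcal S_f(\omega,\beta)\le\theta^2/m$, then $\beta_j\in E_j$ for every $j$, and $\|y-e_m\|\le\gamma\rho/(4m)$.*

*Proof.* The hypothesis gives $\|\nabla_\omega f\|\le\theta$ and $\|\nabla_\beta f_j\|\le\theta$ for all $j$. By (3), every client satisfies

$$|\partial_hU|\le1/4.\tag{4}$$

*(a) Each client holds its current password.* For $h\le1$ we have $\partial_hU\le-1/2$, and for $h\ge4m+3$ we have $\partial_hU\ge1/2$. Hence $1<h_j<4m+3$, and $A(h)=h$ on this interval.

Define the *cell* $t_j$ of client $j$ by $h_j\in(4t_j-2,4t_j+2]$, where cell $m$ extends to infinity. In cell $t$ we have $\lambda_t=1$ and $\lambda_t'=0$. If $\phi_t=1$, then $\chi=\partial_h\chi=0$ and so $\partial_hU\ge1/2$, contrary to (4). Therefore $H_{t_j}=1$ on a neighborhood of $\beta_j$.

*(b) The coordinate $u$ follows the slowest client.* Let $h_*=\min_jh_j$. If $u\le h_*$, then $\partial_uf\le-2\mu+\mu<-\theta$. If $u\ge h_*+1$, then

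$$\partial_uf\ge\frac1{16m}-\mu(4m+6)>\theta .$$

Thus $h_*<u<h_*+1$. Any $s$ with $\sigma_s(u)\ne0$ satisfies $4s<u$, and hence $s\le t_j$ for every $j$. By (a), $B_s=1$ near every $\beta_j$. In particular, $Y$ has zero gradient in $(z^0,z^1)$ for every client.

*(c) The forces on a password do not cancel.* At a given $h$, the terms $U$ and $W$ involve at most two consecutive passwords, one in each register. Both $U$ and $-\zeta W$ are nondecreasing in the corresponding distances.

Consider one such password $b=b_{j,s}$, with register $z\ne b$, and differentiate along the unit vector $(z-b)/r_s$. The term $g(\|z\|-1)$ contributes zero if $\|z\|\le1$. Otherwise it contributes at least

$$\Psi(\|z\|-1)\,\frac{\|z\|-1}{\|z\|+1},$$

which is nonnegative, and is at least $1/2$ when $\|z\|\ge3$. All contributions are thus nonnegative, so each is at most $\theta$. It follows that $r_s<4$.

If some term of $W$ contains $P_s$ with its other factors equal to 1, then $2\zeta r_se^{-16}\le\theta$. Hence

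$$r_s\le\rho/8\qquad\text{and}\qquad\phi_s=0.\tag{5}$$

Next, we claim that no client in cell $t$ with $h\le4m+1$ can satisfy

$$\lambda_s(h)\phi_s=0\quad\text{for all }s\ne t.\tag{6}$$

Indeed, $\lambda_s'$ vanishes wherever $\lambda_s$ does, so (6) gives $\chi=1-\phi_t$ and $\partial_h\chi=0$. Then $\partial_hU=\phi_t-1/2$, and (4) forces $\phi_t\in[1/4,3/4]$. In particular $t\ge1$. The derivative of $U$ in $r_t$ is now at least $4c_\psi/\rho>\theta$, a contradiction.

*(d) Each client is at the end of its cell.* Suppose a client in cell $t$ has $h\le4t+1$. Then $\lambda_{t+1}(h)=0$ if $t<m$. If $h\ge4t-1$ or $t\le1$, then (6) holds immediately. Otherwise $\sigma_{t-1}(h)H_t=1$, so (5) gives $\phi_{t-1}=0$, and (6) holds again. Both cases are impossible. Hence $h_j>4t_j+1$ for every $j$.

*(e) The slowest client has its key.* Let $t=\min_jt_j$. By (b) and (d), $\sigma_t(u)=1$, and $B_t=1$ for all clients. As a function of $y$, the average of the terms $Y$ is

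$$\tfrac\mu2\|y\|^2-\mu\big(1-\psi(\|y\|-1)\big)\langle y,e_t\rangle .$$

This function is $\mu/2$-strongly convex, and its minimizer is $e_t$ because $\|e_t\|\le\gamma<1$. By (3),

$$\|y-e_t\|\le\frac2\mu\Big(\theta+\frac{\gamma\mu\rho}{16m}\Big)\le\frac{\gamma\rho}{4m}.$$

So $K_t=1$. If $t<m$, the slowest client has $\sigma_t(h)H_tK_t=1$. Then (5) gives $\phi_{t+1}=0$, which yields the impossible condition (6). Therefore $t=m$.

Every client now has $\sigma_m(h)H_m=1$, so (5) gives $r_m,r_{m-1}\le\rho/8$. Consequently $\partial_hU=\Psi(h-4m-1)-1/2$, and (4) gives $h\ge4m+5/4$. ∎

**STEP 3: Verify the PL inequality.** Let $E=\mathbb R^d\times\prod_jE_j$, a convex set. On $\mathbb R^d\times E_j$ we have $\chi=1$, all $B_t=1$, and $W=P_m+P_{m-1}$. There, $f_j$ is a sum of convex terms, including:

- a $\mu/2$-strongly convex function of $\omega$;
- the term $g(h-4m-1)$, whose second derivative is at least $\psi(1/4)$;
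- the term $-\zeta(P_m+P_{m-1})$, which is $\zeta$-strongly convex in $(z^0,z^1)$.

So $f$ is $\Omega(\zeta)$-strongly convex on $E$. The function $f$ is coercive, and its minimizers lie in $E$ by Lemma 3. Hence the minimizer is unique, and $f-\min f=\mathcal O(\mathcal S_f/\zeta)$ on $E$.

Everywhere, we have $\nabla_\beta f_j=\beta_j+\mathcal O(m/\rho)$ and $\nabla_\omega f=\mu\omega+\mathcal O(1)$. Using $|u|\le\mu u^2+1/\mu$ in (1), we obtain

$$f=\mathcal O\Big(m^2+\mu\|\omega\|^2+\frac1m\sum_j\|\beta_j\|^2\Big)=\mathcal O\Big(\frac{m^2}{\rho^2}(1+\mathcal S_f)\Big).$$

Outside $E$, Lemma 3 gives $\mathcal S_f>\theta^2/m$, so $f=\mathcal O(m^{11}\rho^{-8}\mathcal S_f)$. Combining both regions and dividing by $L_0$ gives

$$F-\min F=\mathcal O(m^{12}\rho^{-10})\,\mathcal S_F .$$

Our parameters satisfy $m^{12}\rho^{-10}\le c^{12/13}/\epsilon$. For small $c$ this proves property 2. It also gives $\epsilon L_0^2\le\theta^2/m$, so Lemma 3 applies to every $\epsilon$-stationary point of $F$.

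**STEP 4: Determine what a query reveals.** We say that a query to client $j$:

- *hits level $t$* if $t=0$ or $r_t\le\rho$;
- *hits key $t$* if $\|y-e_t\|\le\gamma\rho/m$;
- *makes step $t$*, for $t<m$, if it hits both level $t$ and key $t$.

We regard the output as a query to client 1 at time $Q+1$.

**Lemma 4.** *Near a query point, $f_j$ is determined by the set of hits and the following vectors:*

1. *$b_{j,t}$ and $b_{j,t-1}$, where defined, for each level $t$ that is hit;*
2. *$b_{j,t+1}$ for each step $t$ that is made;*
3. *$a_{j,0},\dots,a_{j,t}$ for each level $t$ that is hit;*
4. *$e_t$ for each key $t$ that is hit.*

*Proof.* If level $t$ is not hit, then $\phi_t=1$ and $H_t=0$ nearby. If key $t$ is not hit, then $K_t=0$ nearby. If no level $s\ge t$ is hit, then $B_t=0$ nearby. Substituting these values into (1) removes every other random vector. ∎

Fix a starting time $\tau$. We define two ways of using information that has not been obtained since $\tau$.

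- Client $j$ is *premature from $\tau$* if a query to $j$ at some time $k\ge\tau$ hits a level $t\ge1$, although client $j$ has not made steps $0,\dots,t-1$ at increasing times in $[\tau,k)$.
- Key $t$ is *premature from $\tau$* if a query at some time $k\ge\tau$ hits it, although some client has hit no level $s\ge t$ in $[\tau,k)$.

We call the $m$ clients and the $m+1$ keys *objects*.

**STEP 5: Bound the number of premature objects.** Fix the random string of the algorithm, and put $\vartheta=(Q+1)m^3\rho^q$.

**Lemma 5.** *Start the algorithm at a fixed time $\tau$ in a fixed state. The probability that at least $r$ objects are premature from $\tau$ is at most $\vartheta^r$.*

*Proof.* Order the objects by the time at which they first become premature, breaking ties in a fixed way. Record the first $r$ pairs (time, object). There are at most $((Q+1)(2m+1))^r$ possible lists.

Fix a list. We describe a simulation that reads a password or share only when it *exposes* it. Initially nothing is exposed. At each time, the simulation computes the next query and processes the pairs listed for that time.

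- For a listed client, it exposes all passwords of that client. The test passes if the query is to that client and hits a level whose password was previously unexposed.
- For a listed key, it exposes all shares of that key. The test passes if some share was previously unexposed and the query hits the key.

The simulation stops after the last test. Until then, it answers each query as follows. Levels with unexposed passwords, and keys with an unexposed share, are treated as not hit. The other hits are computed exactly. The simulation then exposes the vectors in items 1–3 of Lemma 4 and forms the answer from that lemma.

Conditionally on the simulated past, the unexposed vectors are independent and uniform. By Lemma 2, a client test passes with conditional probability at most $m\rho^q$. For a key test, condition further on all shares except one unexposed $a_{j,t}$. Hitting the key then requires $a_{j,t}$ to lie in a fixed ball of radius $\rho$, which has probability at most $\rho^q$. So all tests pass with probability at most $(m\rho^q)^r$.

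Suppose now that the fixed list is the true list. By induction on time, the simulation agrees with the real run and maintains two invariants.

- For a client not yet listed, the exposed passwords are exactly $b_{j,1},\dots,b_{j,n_j}$, where $n_j$ is the largest integer such that the client has made steps $0,\dots,n_j-1$ at increasing times since $\tau$.
- For a key $t$ not yet listed, $a_{j,t}$ is exposed exactly when client $j$ has hit some level $s\ge t$ since $\tau$.

Indeed, under these invariants, any hit that the simulation ignores would make a new object premature. Before the last test, that object would appear in the list at this time and would already have been exposed. So the answer is correct, and the exposures in Lemma 4 preserve the invariants.

The invariants also show that every listed test passes. A union bound over lists, with $m(2m+1)\le m^3$, completes the proof. ∎

**STEP 6: Show that a full climb forces many premature objects.** This step is deterministic.

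**Lemma 6.** *If some client makes steps $0,\dots,m-1$ at increasing times, then at least $m-1$ objects are premature from some time $\tau$.*

*Proof.* Suppose that at most $m-2$ objects are premature from each time. We prove the following statement by downward induction on $t$.

> $(\mathcal I_t)$ There are times $\tau_t\le k_0<\dots<k_t$ such that one client makes step $s$ at time $k_s$ for each $s\le t$, and keys $t+1,\dots,m-1$ are premature from every $\tau\in[\tau_t,k_t]$.

The hypothesis gives $(\mathcal I_{m-1})$. Assume $(\mathcal I_t)$ with $t\ge1$. Call a time $\tau\le k_t$ *complete* if every client hits some level $s\ge t$ during $[\tau,k_t)$.

The query at time $k_t$ hits key $t$. Therefore key $t$ is premature from every incomplete $\tau$. Moreover, $k_t$ is incomplete, and so is every time between an incomplete time and $k_t$.

If $\tau_t$ is incomplete, then $(\mathcal I_{t-1})$ holds with the same starting time and with $k_0,\dots,k_{t-1}$.

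Otherwise, let $\tau'\in(\tau_t,k_t]$ be the first incomplete time. The time $\tau'-1$ is complete, and one query concerns only one client. So $m-1$ clients hit a level $s\ge t$ during $[\tau',k_t)$. At least one of them is not premature from $\tau'$, and that client makes steps $0,\dots,t-1$ at increasing times in $[\tau',k_t)$. Keys $t,\dots,m-1$ are premature from every time in this interval. This proves $(\mathcal I_{t-1})$ with $\tau_{t-1}=\tau'$.

Finally, $(\mathcal I_0)$ gives $m-1$ keys that are premature from a single time, a contradiction. ∎

**STEP 7: Combine the bounds.** Take $p_0=241$, so that $q\ge\max\{120,p/3\}$. Since $\rho\le m^{-1/10}$, we have $m^3\le\rho^{-q/4}$. For small $c$, the assumptions on $Q$ and $M$ give

$$Q+1\le\rho^{-q/4},\qquad 2^M\le\rho^{-mq/4},\qquad \vartheta\le\rho^{q/2}.$$

Let $\mathcal B_1$ be the event that some object is premature from time 1. The initial state is fixed, so Lemma 5 gives $\mathbb P(\mathcal B_1)\le\rho^{q/2}$.

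Let $\mathcal B_2$ be the event that at least $m-1$ objects are premature from some time. From any time on, the real run coincides with the run started at that time in one of the $2^M$ states. Lemma 5 and a union bound give

$$\mathbb P(\mathcal B_2)\le(Q+1)\,2^M\,\vartheta^{m-1}\le\rho^{q(m-3)/4}\le\rho^{q/4}.$$

Suppose that the algorithm succeeds and $\mathcal B_1$ does not occur. By Lemma 3, the output hits key $m$ or hits level $m$ of client 1. In the first case, key $m$ is not premature, so client 1 has hit level $m$ earlier. In both cases client 1 hits level $m$ and is not premature. It has therefore made steps $0,\dots,m-1$ at increasing times, and Lemma 6 shows that $\mathcal B_2$ occurs.

The success probability over the random instance is thus at most

$$2\rho^{q/4}\le2\epsilon^{p/1560}\le\epsilon^{cp}$$

for small $c$. This holds for every random string. Averaging over the string, and then fixing the passwords and shares, gives the required instance. ∎
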